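# Structural Stability in Nonlinear Semidefinite and Convex-Constrained Programming and Its Characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems with $\mathcal C^2$ data, a compact feasible set, and a constraint $G(x)\in K$, where $K$ is an arbitrary closed convex set. Three conditions are shown to be equivalent:

- Robinson's constraint qualification holds at all feasible points, and the stationary points are strongly stable and have distinct values.
- The number of stationary values is finite and unchanged by small perturbations.
- The homotopy types of all lower level sets are unchanged by small perturbations, up to relabeling of the levels.

If $K$ is $\mathcal C^2$-cone reducible, as in nonlinear semidefinite programming, these conditions are equivalent to structural stability in the sense of Guddat and Jongen, and they hold on an open and dense set of such problems. Constraint nondegeneracy, strict complementarity and local optimality are not assumed.

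**Key words:** nonlinear semidefinite programming; structural stability; strong stability; Robinson's constraint qualification; lower level sets.

**MSC Subject Classification:** Primary: 90C31; Secondary: 90C22, 90C26, 58K25

## 1. Introduction

Let $X$ and $Y$ be Euclidean spaces, let $n:=\dim X$, and let $K\subseteq Y$ be nonempty, closed and convex. This paper concerns the problem
$$
(P)\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{1}
$$
with $f:X\to\mathbb R$ and $G:X\to Y$ of class $\mathcal C^2$. Conventional nonlinear programming (NLP) is the case $K=\{0\}\times\mathbb R^p_-$. Nonlinear semidefinite programming (NLSDP) is the case $K=\{0\}\times\mathcal S^p_+$, where $\mathcal S^p_+$ is the positive semidefinite cone.

We keep $K$ fixed and identify the problem with the pair $P=(f,G)$. Its feasible set and its *lower level sets* are
$$
M(P):=G^{-1}(K),\qquad M^t(P):=\{x\in M(P): f(x)\le t\}.
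$$
Write $\mathcal N_K$ for the normal cone mapping. A feasible point $x$ is a *Fritz John point* if
$$
\sigma\nabla f(x)+G'(x)^*\mu=0,\qquad \sigma\ge0,\qquad \mu\in\mathcal N_K(G(x)) \tag{2}
$$
has a solution $(\sigma,\mu)\neq0$. If one can take $\sigma=1$, then $x$ is a *stationary point*, $\mu$ is a *multiplier*, and $f(x)$ is a *stationary value*. Robinson's constraint qualification (CQ) holds at $x$ exactly when (2) has no nonzero solution with $\sigma=0$. We call $P$ *qualified* if the CQ holds at all its feasible points.

For a local minimizer of (NLSDP) satisfying the CQ, Sun [20] proved that the strong second order sufficient condition and constraint nondegeneracy together are equivalent to strong regularity. They are also equivalent to nondegeneracy together with strong stability in the sense of Kojima [15]. Chen et al. [4] added the Aubin property to this list. Ma and Sun [16] proved that the Aubin property is equivalent to strong regularity for all $\mathcal C^2$-cone reducible sets, without local optimality. See also Matsumoto [17] on strong stability, Dorsch et al. [6] on genericity, and Bao et al. [1] on regularity along strata. These results describe a problem near its individual stationary points.

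A nonconvex problem also has a global shape, formed by its basins, the passes between them, and the order in which they appear as the level rises. To discuss the stability of this shape, give the problems the strong (Whitney) $\mathcal C^2$ topology. A basic neighborhood of $P$ consists of the $\widetilde P$ for which $\widetilde P-P$ and its first two derivatives are pointwise smaller than a given positive continuous function.

**Definition 1.1** *The problem $P$ is* structurally stable *if for every $\widetilde P$ near $P$ there are an increasing homeomorphism $\psi$ of $\mathbb R$ and homeomorphisms $\phi_t$ of $X$, with $\phi_t(x)$ continuous in $(t,x)$, such that*
$$
\phi_t\big(M^t(P)\big)=M^{\psi(t)}(\widetilde P)\qquad\forall\,t\in\mathbb R. \tag{3}
$$
*It is* homotopically stable *if for every $\widetilde P$ near $P$ there is such a $\psi$ for which $M^t(P)$ and $M^{\psi(t)}(\widetilde P)$ are homotopy equivalent for all $t$.*

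The first notion is due to Guddat and Jongen [9]. By their theorem and its converse by Jongen and Weber [13], an (NLP) with compact feasible set is structurally stable if and only if it is qualified and its stationary points are strongly stable with distinct values. This work builds on Guddat et al. [10]. Jongen and Rückmann [12] treated semi-infinite programs. A convex constraint can be written as infinitely many scalar constraints, but their theory perturbs these in a much larger class, which changes the meaning of both kinds of stability. We know of no characterization for (NLSDP).

Our aim is to obtain this global theory for problem (1). Theorem 4.1 shows that, for a compact feasible set and **every** closed convex $K$, the same three conditions characterize homotopical stability. They are always necessary for structural stability, and they always give the homeomorphisms in (3) at all but finitely many levels. They characterize structural stability itself when $K$ is $\mathcal C^2$-cone reducible, hence for semidefinite and second order cone programs. Theorem 4.2 shows that the conditions hold on an open dense set when $K$ is reducible or semialgebraic. For general $K$, density can fail.

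The proofs for (NLP) use active index sets and Kojima's algebraic criterion, which are not available here. For necessity we keep the idea of Jongen and Weber of counting stationary points, and we count by the fixed point index of the projected gradient map. For sufficiency we construct an isotopy that ignores the faces of $K$, so that ranks may change and multipliers may jump along it.

Section 2 collects facts about perturbations. Section 3 constructs the isotopy. The equivalences are proved in Section 4, and Section 5 states what remains open.

## 2. Perturbation Properties

If $M(P)$ is compact, the feasible sets of all nearby problems lie in any prescribed neighborhood of it. A perturbation that is supported in a fixed compact set and small in the $\mathcal C^2$ norm is small in the strong topology. A *cutoff* at a compact set is a smooth, compactly supported function with values in $[0,1]$ that equals one near that set.

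After translating $K$ and $G$ by the same vector, we may write
$$
Y=\mathbb R^m\times Y_0,\qquad K=\{0\}\times K_0,\qquad 0\in\operatorname{int}K_0,\qquad G=(h,g).
$$
Let $\gamma$ be the gauge of $K_0$. It is a finite convex function, and $K_0=\{\gamma\le1\}$. The CQ holds at a feasible $x$ if and only if $h'(x)$ is onto and some $d$ satisfies
$$
h'(x)d=0,\qquad\text{and}\qquad \gamma'\big(g(x);g'(x)d\big)<0\ \text{ if }\gamma(g(x))=1 \tag{4}
$$
(Bonnans and Shapiro [2, Section 2.3.4]). Apply this with the extra constraint $f\le f(x)$. It follows that $x$ is not a Fritz John point if and only if, in addition, $d$ can be chosen with $f'(x)d<0$.

Normalizing $(\sigma,\mu)$ in (2) gives the following fact, which we call *closedness*. If $P_j\to P$ in $\mathcal C^1$ on a compact set, then limits of Fritz John points of $P_j$ in that set are Fritz John points of $P$. The same is true of points where the CQ fails.

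**Definition 2.1** (Kojima [15]) *A stationary point $\bar x$ of $P$ is* strongly stable *if there is a closed ball $B$ centered at $\bar x$ such that every $\widetilde P$ close to $P$ in $\mathcal C^2(B)$ has exactly one stationary point in $B$, and this point tends to $\bar x$ as $\widetilde P\to P$.*

**Lemma 2.1** *Let the CQ hold at a stationary point $\bar x$, and let $B$ be a compact neighborhood of $\bar x$ containing no other Fritz John point.*

(a) *The point $\bar x$ is strongly stable if and only if $P+\Delta$ has exactly one stationary point in $B$ for every sufficiently small $\Delta$ supported in $B$.*

(b) *In that case $\bar x$ is strongly stable for every problem with the same second order Taylor polynomial at $\bar x$.*

**Proof.** (a) By closedness, the stationary points in $B$ of a problem close to $P$ on $B$ lie near $\bar x$. This gives necessity. For sufficiency, take a ball $B_0\subseteq B$ about $\bar x$ and a cutoff $\beta$ at $\bar x$ supported in $B_0$. If $\widetilde P$ is close to $P$ on $B_0$, then $\widetilde P$ and $P+\beta(\widetilde P-P)$ have the same stationary points in $B_0$.

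(b) Let $\widetilde P$ have the same Taylor polynomial. Put $\beta_r(x):=\beta(\bar x+(x-\bar x)/r)$ and $P_r:=P+\beta_r(\widetilde P-P)$. Then $P_r\to P$ in $\mathcal C^2$ as $r\downarrow0$, so the criterion in (a) holds for $P_r$ when $r$ is small. Since $P_r=\widetilde P$ near $\bar x$, part (a) on a smaller neighborhood finishes the proof. □

In particular, under the CQ, strong stability is a local property and is invariant under $\mathcal C^2$ changes of variables.

**Remark 2.1** Under the CQ, Definition 2.1 agrees with the definition by $\mathcal C^2$-smooth parameterizations in [20, Definition 4.2]. It clearly implies that definition. Conversely, suppose that $\Delta_j\to0$ violate the criterion in Lemma 2.1(a). Then $P+\sum_j u_j\|\Delta_j\|_{\mathcal C^2}^{-1/2}\Delta_j$, $u\in\ell^1$, is a $\mathcal C^2$-smooth parameterization for which $\bar x$ is not strongly stable.

**Lemma 2.2** *If $M(P)$ is compact, there are qualified problems arbitrarily near $P$.*

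**Proof.** Let $q:=\dim Y$. Replace $G(x)$ by $G(x)+b+Ex$, with $b\in Y$ and $E$ linear. Suppose the CQ fails at $x$ with a unit normal $\mu$ at the point $y\in K$. Then $(y,\mu)=(\Pi_Kw,\,w-\Pi_Kw)$, where $\Pi_K$ is the metric projector and $w$ lies on the $\mathcal C^1$ hypersurface $\operatorname{dist}(w,K)=1$. Moreover, $C:=G'(x)+E$ maps into $\mu^\perp$.

Using a locally Lipschitz basis of $\mu^\perp$, we can describe the triple $(x,w,C)$ by $n+(q-1)+n(q-1)=q(n+1)-1$ real parameters. The pair $(b,E)\in\mathbb R^{q(n+1)}$ is a locally Lipschitz function of them. Hence the bad pairs form a null set. Choose a small good pair and multiply $b+Ex$ by a cutoff at $M(P)$. □

The next lemma adapts the classical second deformation lemma (Chang [3]).

**Lemma 2.3** *Let $P$ be qualified with compact feasible set. Suppose that $(a,b]$ contains no stationary value and that the set $S$ of stationary points with value $a$ is finite. Then $M^a(P)$ is a strong deformation retract of $M^b(P)$.*

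**Proof.** Let $C:=\{x\in M(P):a\le f(x)\le b\}\setminus S$. A partition of unity on the manifold $h^{-1}(0)$ gives a $\mathcal C^1$ vector field $\xi$ near $C$ that satisfies (4) and $f'\xi=-1$. The integral curve from $x\in C$ stays in $C$ at all times less than $f(x)-a$.

The field is bounded on $C$ outside any neighborhood of $S$. So the time needed to cross a given small spherical shell about a point of $S$ is bounded below. Consequently each curve has a limit at time $f(x)-a$, and a curve that is near a point of $S$ with little time left stays near that point. The flow stopped at level $a$ is therefore continuous, and it is the required retraction. □

Let $\chi$ denote the Euler characteristic. Call a qualified problem with compact feasible set a *Morse problem* if it has finitely many stationary points, their values are distinct, and there are signs $\varepsilon_x=\pm1$ such that
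$$
\chi(M^t(P))=\sum_{x\text{ stationary},\ f(x)<t}\varepsilon_x\qquad\text{for every nonstationary value }t. \tag{5}
$$
The use of almost everywhere differentiability below follows Fu's Morse theory for sets of positive reach [8].

**Proposition 2.1** *Let $P$ be qualified with compact feasible set. Let $x_1,\dots,x_r$, $r\ge0$, be stationary points with given disjoint neighborhoods. Then an arbitrarily small perturbation of $f$ alone yields a Morse problem with a stationary point in each of these neighborhoods.*

**Proof.** The set $M:=M(P)$ is strongly amenable, hence prox-regular (Rockafellar and Wets [19, Proposition 13.32]). By compactness and Poliquin et al. [18], there is $\delta>0$ with two properties:

- The projector $\Pi$ onto $M$ is single-valued and Lipschitz on $O:=\{\operatorname{dist}(\cdot,M)<\delta\}$.
- For $x\in M$ and $\|v\|<\delta$, one has $\Pi(x+v)=x$ if and only if $v\in G'(x)^*\mathcal N_K(G(x))$.

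Fix $\tau>0$ with $\tau\|\nabla f\|<\delta/2$ and $\tau\|\nabla^2f\|<1$ on the convex hull of $M$. Put
$$
F(z):=z-\Pi z+\tau\nabla f(\Pi z),\qquad z\in O.
$$
The zeros of $F$ correspond bijectively to the stationary points, through $z=x-\tau\nabla f(x)$. Call a zero *simple* if $F$ has a nonsingular derivative there. A simple zero is isolated and has local degree $\pm1$, so it persists under small perturbations.

Choose $z_i$ very near $x_i-\tau\nabla f(x_i)$ such that $V:=\Pi'(z_i)$ exists. The operator $V$ is self-adjoint because $\Pi$ is a gradient. Using a cutoff at $x_i$, add to $f$ a small linear term that makes $F(z_i)=0$. Add also the term $\frac\epsilon2\|x-\Pi z_i\|^2$. Then
$$
F'(z_i)=I-V+\tau\big(\nabla^2f(\Pi z_i)+\epsilon I\big)V .
$$
This operator is the identity on $\ker V$, and $V$ is invertible on $X/\ker V$. Its determinant is thus a nonzero polynomial in $\epsilon$, and $z_i$ is simple for small $\epsilon\ne0$.

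Subtracting $\langle v,\cdot\rangle$ from $f$ near $M$ replaces $F$ by $F-\tau v$. By Rademacher's theorem and the area formula, all zeros of $F-\tau v$ are simple for almost every $v$. Choose such a $v$, small enough that a zero remains near each $z_i$. There are now finitely many stationary points. Separate their values by adding small multiples of cutoffs at them. By closedness, this creates no new stationary points.

It remains to prove (5). For $0\le\sigma\le\tau$, let $T_\sigma(x):=\Pi(x-\sigma\nabla f(x))$. The definition of $\Pi$ gives
$$
2\sigma\langle\nabla f(x),T_\sigma x-x\rangle\le-\|T_\sigma x-x\|^2,
$$
and hence $f(T_\sigma x)\le f(x)$. So $T_\tau$ is a self-map of $M^t$ that is homotopic to the identity, and its fixed points are the stationary points.

For nonstationary $t$, the system $G\in K$, $f\le t$ satisfies the CQ everywhere. Thus $M^t$ is a compact neighborhood retract. By the Lefschetz–Hopf theorem, $\chi(M^t)$ is the sum of the fixed point indices of $T_\tau$ (Dold [5, Chapter VII]). By commutativity of the index, each of these equals the index of $(I-\tau\nabla f)\circ\Pi=I-F$ at the corresponding zero $z$. That index is $\operatorname{sgn}\det F'(z)$. □

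## 3. Strong Stability and the Isotopy of Lower Level Sets

The following property controls the lower level set that passes through a stationary point.

**Definition 3.1** *Let $\bar x$ be strongly stable and satisfy the CQ. We say that $\bar x$* splits *if there are a linear map $A:X\to\mathbb R^k$, $k\ge0$, and a closed ball $B$ about $\bar x$ with the following properties. Let $\widetilde P$ be near $P$, with stationary point $\tilde x$ near $\bar x$, and let $x\in B\cap M(\widetilde P)$. Then:*

(S1) *The problem $\widetilde P$ with the extra constraint $A(\cdot)=Ax$ satisfies the CQ at $x$.*

(S2) *If $x\ne\tilde x$ and $Ax=A\tilde x$, then $\tilde f(x)>\tilde f(\tilde x)$.*

(S3) *If $x\ne\tilde x$ and $\tilde f(x)=\tilde f(\tilde x)$, then $x$ is not stationary for the problem in* (S1).

**Lemma 3.1** *Let $\bar x$ be a strongly stable local minimizer satisfying the CQ, and let $B$ be a sufficiently small closed ball about it. For $\widetilde P$ close to $P$ on $B$, the stationary point of $\widetilde P$ in $B$ is the unique minimizer of $\tilde f$ on $B\cap M(\widetilde P)$. In particular, $\bar x$ splits with $k=0$.*

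**Proof.** Local minimizers near $\bar x$ are stationary, so $\bar x$ is a strict minimizer. Hence $f>f(\bar x)$ on the compact set $M(P)\cap\partial B$. The problem $\widetilde P$ has a feasible point near $\bar x$, namely $\tilde x$. Therefore every minimizer of $\tilde f$ on $B\cap M(\widetilde P)$ is interior to $B$, and so is stationary. □

The set $K$ is *$\mathcal C^2$-cone reducible* at $\bar y\in K$ if, near $\bar y$, it equals $\Xi^{-1}(Q)$. Here $Q$ is a pointed closed convex cone, and $\Xi$ is a $\mathcal C^2$ map with $\Xi(\bar y)=0$ and $\Xi'(\bar y)$ onto. Polyhedra, second order cones, semidefinite cones and their products are reducible at every point [2, 20].

Suppose that $K$ is reducible at $G(\bar x)$. Near $G(\bar x)$ we have $\mathcal N_K(y)=\Xi'(y)^*\mathcal N_Q(\Xi(y))$. So replacing $(G,K)$ locally by $(\Xi\circ G,Q)$ preserves stationarity and the CQ. Since $\Xi$ can be completed to a $\mathcal C^2$ chart, every small perturbation of $\Xi\circ G$ comes from one of $G$. The replacement therefore preserves strong stability and splitting as well.

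The next lemma is a conic counterpart of a dichotomy found by Kojima [15] for (NLP).

**Lemma 3.2** *Let $K=Q$ be a pointed cone, and let $f(0)=0$ and $G(0)=0$. Suppose that $0$ is strongly stable and satisfies the CQ. Put $D:=G'(0)$, $T:=\ker D$ and $H_\mu:=\nabla^2(f+\langle\mu,G\rangle)(0)$.*

(a) *If $D$ is onto, the form $H_\mu$ is nonsingular on $T$ for the unique multiplier $\mu$.*

(b) *If $D$ is not onto, $H_\mu$ is positive definite on $T$ for some multiplier $\mu$.*

(c) *If $H_\mu$ is positive definite on $T$ for some multiplier $\mu$, then $0$ is a local minimizer.*

**Proof.** Choose $e$ with $\langle e,y\rangle\ge\|y\|$ on $Q$, and let $\mu$ be a multiplier. For $\delta>0$, the vector $\mu^1:=\mu-\delta e$ is interior to the polar cone $Q^\circ$.

For (a) and (b) we may assume, by Lemma 2.1(b), that $f$ and $G$ are quadratic. Suppose that the assertion fails. We shall find a multiplier $\bar\mu$ and a unit vector $d\in T$ with the following property, where $H:=H_{\bar\mu}$. For each small $\delta$ there are $z\in Q$ and a linear map $E$, and for all small $\rho>0$ there is $\mu^2\in Q^\circ$, such that
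$$
Ed=z,\qquad\langle\mu^2,z\rangle=0,\qquad (D+\rho E)^*(\mu^2-\mu^1)=-\rho Hd. \tag{6}
$$
Moreover, $\hat\mu:=(\mu^1+\mu^2)/2$ tends to $\bar\mu$ when first $\rho$ and then $\delta$ tend to zero.

In case (a), let $\bar\mu:=\mu$. Singularity gives a unit $d\in T$ and a vector $\eta$ with $Hd=-D^*\eta$. Take $z=0$, $E=0$ and $\mu^2=\mu^1+\rho\eta$.

In case (b), take $\nu\neq0$ with $D^*\nu=0$. The CQ gives $\nu\notin Q^\circ$. Hence
$$
\lambda_\delta:=\max\{\lambda:\mu^1+\lambda\nu\in Q^\circ\}
$$
is positive and finite. It is nondecreasing in $\delta$, so it has a limit $\lambda_0$ as $\delta\downarrow0$. The vector $\bar\mu:=\mu+\lambda_0\nu/2$ is a multiplier. Since (b) fails, some unit $d\in T$ has $\langle d,Hd\rangle\le0$.

Put $\mu^2:=\mu^1+\lambda_\delta\nu$. This boundary point of $Q^\circ$ is orthogonal to some nonzero $z\in Q$, and then $\langle\mu^2-\mu^1,z\rangle>0$. Multiply $z$ by a nonnegative number so that $\langle\mu^2-\mu^1,z\rangle=-\langle d,Hd\rangle$. This is exactly the compatibility condition for solving $Ed=z$ and $E^*(\mu^2-\mu^1)=-Hd$ for $E$. Thus (6) holds.

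In both cases let $x^1:=-\rho d/2$ and $x^2:=\rho d/2$. Define $\widetilde G(x):=G(x)+\rho Ex+b$, with $b$ chosen so that $\widetilde G(x^1)=0$. Then $\widetilde G(x^2)=\rho^2z$, so $\mu^i\in\mathcal N_Q(\widetilde G(x^i))$ for $i=1,2$. The residuals $r^i:=\nabla f(x^i)+\widetilde G'(x^i)^*\mu^i$ satisfy
$$
r^2-r^1=\rho H_{\hat\mu}d+(D+\rho E)^*(\mu^2-\mu^1)=\rho(H_{\hat\mu}-H)d .
$$
Adding $\frac12\langle x,(H-H_{\hat\mu})x\rangle$ to $f$ makes the two residuals equal. A linear term then makes both zero. All these changes tend to zero when first $\rho$ and then $\delta$ do. We have produced two stationary points, which contradicts strong stability.

(c) Let $\ell:=\langle e,G\rangle$. The origin is stationary for the objective $f+\lambda\ell$ whenever $\lambda\ge0$. Fix $\epsilon>0$ such that, for $0\le\lambda\le\epsilon$, it is the only stationary point in a fixed ball. For any $\kappa>0$ and feasible $x$ near $0$,
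$$
f(x)+\epsilon\ell(x)\ge f(x)+\langle\mu,G(x)\rangle+\kappa\|G(x)\|^2=\tfrac12\langle x,H_\mu x\rangle+\kappa\|Dx\|^2+o(\|x\|^2).
$$
The quadratic form on the right is positive definite for large $\kappa$. Hence $f+\epsilon\ell>0$ on $M(P)\cap\partial B$ for a small ball $B$ about $0$.

For $\rho>0$, take a smooth $\vartheta$ with $\vartheta=0$ on $(-\infty,\rho]$, $0\le\vartheta'\le\epsilon$, and $\vartheta(s)\ge\epsilon(s-2\rho)$. For small $\rho$, the function $f+\vartheta\circ\ell$ is positive on $M(P)\cap\partial B$. If $0$ were not a local minimizer of $P$, this function would have a negative minimum over $M(P)\cap B$, attained at an interior point $x\neq0$. Then $x$ would be stationary for $f+\lambda\ell$ with $\lambda=\vartheta'(\ell(x))\in[0,\epsilon]$. This is impossible. □

**Proposition 3.1** *Let $\bar x$ be strongly stable and satisfy the CQ. If $K$ is $\mathcal C^2$-cone reducible at $G(\bar x)$, then $\bar x$ splits.*

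**Proof.** We may assume the setting of Lemma 3.2. If $D$ is not onto, Lemmas 3.2 and 3.1 apply. So let $D$ be onto and put $H:=H_\mu$.

Let $T_-$ be a maximal subspace of $T$ on which $H$ is negative definite. Let $A:X\to\mathbb R^k$ be onto, with kernel the $H$-orthogonal complement of $T_-$ in $X$. By Lemma 3.2(a), $T=T_-\oplus T_+$, where $H$ is positive definite on $T_+:=T\cap\ker A$. Let $\pi:X\to T_+$ be a linear projection that vanishes on $T_-$.

The map $\Psi:=(A,\pi,G)$ is a $\mathcal C^2$ chart. Write its coordinates as $(\eta,v)$, with $\eta=Ax$ and $v=(\pi x,G(x))$. In this chart the problem is to minimize $\varphi:=f\circ\Psi^{-1}$ subject to $v\in C:=T_+\times Q$.

The Lagrangian has a critical point at $0$, so the Hessian of $\varphi$ at $0$ represents $H$. Therefore $\varphi$ has the same second order Taylor polynomial as
$$
\tfrac12\langle\eta,S\eta\rangle+\varphi(0,v),\qquad\text{with }S\text{ negative definite}. \tag{7}
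$$
By Lemma 2.1(b), the origin is strongly stable for (7). Using perturbations that do not depend on $\eta$, we see that it is strongly stable for the *slice problem* of minimizing $\varphi(0,\cdot)$ on $C$. By Lemma 3.2(c), it is a local minimizer of the slice problem.

For $\widetilde P$ near $P$, use the chart $(A,\pi,\widetilde G)$. This proves (S1). In this chart the constraint is still $v\in C$, and the objective $\tilde\varphi$ is $\mathcal C^2$-close to $\varphi$.

By Lemma 3.1, we can choose small balls, first $B''$ for $v$ and then $B'$ for $\eta$, such that the following hold for all $\widetilde P$ near $P$:

- For each $\eta\in B'$, the function $\tilde\varphi(\eta,\cdot)$ has exactly one stationary point in $B''\cap C$, which is its unique minimizer there.
- The function $\tilde\varphi$ is strictly concave in $\eta$ on $B'\times B''$.

Let $(\tilde\eta,\tilde v)$ be the stationary point of $\widetilde P$. The first property gives (S2). Suppose that $(\eta,v)\ne(\tilde\eta,\tilde v)$ is stationary with $\eta$ held fixed. Then $\eta\neq\tilde\eta$. Since $\nabla_\eta\tilde\varphi(\tilde\eta,\tilde v)=0$,
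$$
\tilde\varphi(\eta,v)\le\tilde\varphi(\eta,\tilde v)<\tilde\varphi(\tilde\eta,\tilde v).
$$
This proves (S3). □

We now construct the homeomorphisms. Smoothing a hypersurface along a transverse field is a classical device (Whitehead [21]). As in King [14], only the critical level needs special control.

**Proposition 3.2** *Let $P$ be qualified with compact feasible set. Suppose that its stationary points $x_1,\dots,x_N$ are strongly stable and have distinct values $c_1,\dots,c_N$. Then for every $\widetilde P$ near $P$ there are*

- *an increasing homeomorphism $\psi$ that carries the $c_i$ onto the stationary values of $\widetilde P$, and*
- *for each $t\notin\{c_1,\dots,c_N\}$, a homeomorphism $\phi_t$ of $X$ with $\phi_t(M^t(P))=M^{\psi(t)}(\widetilde P)$.*

*If every $x_i$ splits, then $P$ is structurally stable.*

**Proof.** We give the construction when every $x_i$ splits, with associated map $A_i$. For the first assertion, omit all requirements that involve the $A_i$ and use only the levels $t\ne c_i$.

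*Step 1: normalization.* Put $P_s:=P+s(\widetilde P-P)$ for $0\le s\le1$, and keep $P_s$ constant for $s\le0$ and for $s\ge1$. By closedness and strong stability, $P_s$ is qualified and has exactly $N$ stationary points $x_i(s)$. These are continuous in $s$ and near $x_i$. Choose piecewise linear increasing homeomorphisms $\psi_s$, continuous in $s$, with $\psi_0=\mathrm{id}$ and $\psi_s(c_i)=f_s(x_i(s))$.

The following objects are fixed independently of $\widetilde P$:

- A bounded open set $\Omega\supseteq M(P)$ with $h'$ onto on its closure. Put $\Sigma:=\Omega\cap h^{-1}(0)$, a $\mathcal C^2$ manifold.
- A $\mathcal C^1$ right inverse $R(x)$ of $h'(x)$ near $\overline\Omega$, with $A_iR=0$ near $x_i$. It exists by (S1) and a partition of unity.
- Cutoffs $\beta_i$ at $x_i$ with disjoint supports, and a cutoff $\beta$ at $\overline\Omega$ supported where $R$ is defined.

Let $u_s:=\sum_i\beta_i\,(x_i(s)-x_i)$. By the implicit function theorem, the equation
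$$
h_s\big(x+u_s(x)+R(x)v\big)=h(x)
$$
has a unique small solution $v=v_s(x)$. The map $\Theta_s:=\mathrm{id}+u_s+\beta Rv_s$ is $\mathcal C^1$-close to the identity, so it is a diffeomorphism of $X$. It and its derivative are continuous in $(s,x)$. Moreover,
$$
\Theta_0=\mathrm{id},\qquad \Theta_s(x_i)=x_i(s),\qquad h_s\circ\Theta_s=h\ \text{ on }\Omega .
$$
Near a fixed small closed ball $B_i$ about $x_i$, the map $(h',A_i)$ is onto and $A_i(\Theta_sx-x_i(s))=A_i(x-x_i)$. We take $B_i$ so small that (S1)–(S3) apply on $\Theta_s(B_i)$.

On $\mathbb R^2\times\Sigma$ define
$$
\theta(s,t,x):=\max\big\{f_s(\Theta_sx)-\psi_s(t),\ \gamma(g_s(\Theta_sx))-1\big\}.
$$
The set $\{x:\theta(s,t,x)\le0\}$ equals $\Theta_s^{-1}(M^{\psi_s(t)}(P_s))$ and lies in a fixed compact subset of $\Sigma$. Write $\theta'(p;d)$ for the directional derivative in $x$ at $p=(s,t,x)$. The function $\theta$ is a finite convex function composed with a map that is $\mathcal C^1$ in $x$. Hence $\theta'(p;d)$ is sublinear in $d$ and upper semicontinuous in $(p,d)$.

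*Step 2: a transverse field.* Let $W$ be $\mathbb R^2\times\Sigma$ with the lines $\mathbb R\times\{(c_i,x_i)\}$ removed. Consider its closed subsets
$$
Z:=\{\theta=0\},\qquad W_i:=\{t=c_i,\ x\in B_i\},\qquad W_i^0:=W_i\cap\{A_i(x-x_i)=0\}.
$$
At each $p\in Z$ there is a $d$ tangent to $\Sigma$ with $\theta'(p;d)<0$. If the first term in $\theta$ is negative, this follows from (4). If it is zero, then $\Theta_sx$ is not stationary, because the lines were removed, and the statement after (4) applies. By (S1) and (S3), we can also require $A_id=0$ when $p\in W_i$. By (S2), $Z\cap W_i^0=\emptyset$.

Extend these vectors to local $\mathcal C^1$ fields, annihilated by $A_i$ when $p\in W_i$. Choose their domains disjoint from $W_i^0$, and also from $W_i$ when $p\notin W_i$. A locally finite sum with small nonnegative weights gives a $\mathcal C^1$ field $\xi$ on $W$, tangent to $\Sigma$ and with no $s$ or $t$ component, such that:

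1. $\xi\ne0$ on $Z$, and $\theta'(p;\xi(p))<0$ wherever $\xi(p)\neq0$;
2. $A_i\xi=0$ on $W_i$, and $\xi=0$ on $W_i^0$;
3. $\xi=0$ for $x$ outside a compact subset of $\Sigma$, and $\|\xi\|$ is at most the distance to the removed lines.

By property 3, the flow $\Phi$ of $\xi$ is complete. By property 1, $\theta$ decreases strictly along every nonconstant orbit. Each orbit therefore meets $Z$ at most once, and $\theta$ changes sign there. It follows that the union $U$ of the orbits that meet $Z$ is open. It also follows that the time function
$$
\omega(\Phi_r(z)):=r,\qquad z\in Z,\ r\in\mathbb R,
$$
is well defined and continuous on $U$. The sets $\{|\omega|\le r\}=\Phi_{[-r,r]}(Z)$ are closed in $W$.

*Step 3: smoothing.* There is a $\mathcal C^2$ function $\tilde\omega$ on $U$ with $|\tilde\omega-\omega|<\frac12$ and $\xi\tilde\omega>\frac12$. To see this, note that in a flow box $\omega$ is the flow coordinate plus a continuous function of the other coordinates. So it has local $\mathcal C^1$ uniform approximations $\omega_j$ with $\xi\omega_j=1$. For a partition of unity $\{\alpha_j\}$,
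$$
\xi\Big(\sum_j\alpha_j\omega_j\Big)=1+\sum_j(\xi\alpha_j)(\omega_j-\omega).
$$
This exceeds $\frac12$ if the approximations are close enough. A further approximation in the strong $\mathcal C^1$ topology gives a $\mathcal C^2$ function.

On the orbit of $z\in Z$, the function $\tilde\omega$ vanishes at exactly one time $a(z)\in(-\frac12,\frac12)$, and $a$ is continuous. Move the points of this orbit by the map of the time axis that fixes all $|r|\ge1$, sends $0$ to $a(z)$, and is linear in between. This defines a homeomorphism $J$ of $W$. It preserves $s$ and $t$, and $J(Z)=\{\tilde\omega=0\}$. By property 3, $J$ and $J^{-1}$ extend continuously by the identity on the removed lines.

Let $\alpha$ be a cutoff at $0\in\mathbb R$ supported in $[-1,1]$. Define the $\mathcal C^1$ field
$$
\zeta:=\frac{\partial}{\partial s}-\alpha(\tilde\omega)\,\frac{\partial\tilde\omega/\partial s}{\xi\tilde\omega}\,\xi
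$$
on $W$, where the second term is zero outside $U$. Near $J(Z)$ it conserves $\tilde\omega$. So each integral curve either stays in $J(Z)$ or misses it. Hence the flow of $\zeta$ preserves $J(\{\theta\le0\})$.

*Step 4: completeness.* An integral curve of $\zeta$ conserves $t$, and its $x$ component moves only within a compact set. It can cease to exist in finite time only if $t=c_i$ and $x$ accumulates at $x_i$. In that case the curve eventually stays in $W_i$, since $\zeta$ is bounded on compact shells about $x_i$. By property 2, $A_i(x-x_i)$ is then constant, and so it is zero. Thus the curve lies in $W_i^0$, where $x$ does not move. This is a contradiction, and $\zeta$ is complete.

The flow extends continuously to the removed lines. Otherwise, curves starting at points that converge to a removed line would reach a fixed small distance from it within bounded time. Take a limit of the points reached and flow backwards. The starting points would then have a limit in $W$, which is false.

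Let $F_{s,t}$ be the flow of $\zeta$ from parameter $0$ to parameter $s$ at level $t$. Put $H_{s,t}:=J_{s,t}^{-1}\circ F_{s,t}\circ J_{0,t}$, where $J_{s,t}$ is the action of $J$ on $x$. These homeomorphisms of $\Sigma$ are jointly continuous and equal the identity off a fixed compact set. Also $H_{0,t}=\mathrm{id}$, and $H_{1,t}$ maps $M^t(P)$ onto $\Theta_1^{-1}(M^{\psi_1(t)}(\widetilde P))$.

Finally, $(x,v)\mapsto x+R(x)v$, $\|v\|<\epsilon$, gives tubular coordinates over a neighborhood in $\Sigma$ of that compact set. In these coordinates put
$$
\widehat H_t(x,v):=(H_{s(v),t}(x),v),\qquad s(v):=\max\{0,1-2\|v\|/\epsilon\},
$$
and let $\widehat H_t$ be the identity elsewhere. Then $\phi_t:=\Theta_1\circ\widehat H_t$ and $\psi:=\psi_1$ are as required. □

## 4. Equivalent Conditions

We first show that a constant number of stationary points forces both the CQ and strong stability.

**Lemma 4.1** *Let $\mathcal U$ be an open neighborhood of $P$ consisting of problems with compact feasible sets. Suppose that every qualified problem in $\mathcal U$ has exactly $N$ stationary points, where $1\le N<\infty$. Then $P$ is qualified and its stationary points are strongly stable.*

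**Proof.** By Lemma 2.2, some qualified problem in $\mathcal U$ has a feasible point. Hence $m\le n$.

*Step 1: $h'$ is onto on $M(P)$.* Suppose this fails at $\bar x$. We produce the singularity called Type 4 by Jongen et al. [11].

After a small perturbation that keeps $\bar x$ feasible, $g(\bar x)\in\operatorname{int}K_0$ and $h'(\bar x)$ has rank $m-1$. In suitable coordinates on $\mathbb R^m$ we then have $h=(\hat h,q)$, with $\hat h'(\bar x)$ onto and $q'(\bar x)=0$. Take coordinates $u$, centered at $\bar x$, on the manifold $\hat h=0$. After another small perturbation, and a change of the sign of $q$ if necessary, the following hold for $S:=\nabla_u^2q(0)$ and $a:=\nabla_uf(0)$: the matrix $S$ is nonsingular, and $\kappa:=\langle a,S^{-1}a\rangle>0$. Call this problem $P_0\in\mathcal U$.

Replace the constraint $q=0$ by $q=\epsilon$. The Fritz John points near $\bar x$ are the feasible solutions of $\nabla_uq=\sigma\nabla_uf$ with $\sigma$ small. By the implicit function theorem, the solutions of this equation form a curve $u(\sigma)$, and
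$$
u(\sigma)=\sigma S^{-1}a+o(\sigma),\qquad q(u(\sigma))=\tfrac12\kappa\sigma^2+o(\sigma^2).
$$
So $\bar x$ is the only Fritz John point of $P_0$ in a small closed ball $B$ about it.

Let $\beta$ be a cutoff at $\bar x$ supported inside $B$. Obtain $P_\epsilon$ from $P_0$ by replacing $q$ with $q-\epsilon\beta$. For small $\epsilon>0$, closedness and the expansion above give two facts:

- $P_{-\epsilon}$ has no Fritz John point in $B$.
- $P_\epsilon$ satisfies the CQ in $B$ and has a stationary point near $\bar x$.

Take a qualified problem $P_{-\epsilon}+\Delta$ with $\Delta$ very small. Its $N$ stationary points lie outside $B$. The problem $P_\epsilon+(1-\beta)\Delta\in\mathcal U$ agrees with it outside $B$, satisfies the CQ in $B$, and has a stationary point in $B$. It is therefore qualified with more than $N$ stationary points, a contradiction.

*Step 2: $P$ is qualified.* By Proposition 2.1,
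$$
\chi(M(\widetilde P))\equiv N\pmod2\qquad\text{for every qualified }\widetilde P\in\mathcal U. \tag{8}
$$
Suppose that the CQ fails at $\bar x$, with normal vector $(\zeta,\nu)\in\mathbb R^m\times Y_0$. By Step 1, $\nu\ne0$. Since $0\in\operatorname{int}K_0$, we may scale so that $\langle\nu,g(\bar x)\rangle=1$.

By Step 1, $h^{-1}(0)$ is a manifold near $M(P)$. Choose in it a compact neighborhood $\Sigma_0=\{h=0,\ \rho\le0\}$ of $M(P)$, where $\rho$ is $\mathcal C^2$ and this system satisfies the CQ everywhere. Take $\bar\lambda>1$ with $e^{-\bar\lambda}g(\Sigma_0)\subseteq\operatorname{int}K_0$. Consider the auxiliary problem
$$
\min_{x,\lambda}\ \lambda\quad\text{s.t.}\quad x\in\Sigma_0,\quad e^{-\lambda}g(x)\in K_0,\quad -1\le\lambda\le\bar\lambda. \tag{9}
$$
Its feasible set is compact. It is qualified, because increasing $\lambda$ moves $e^{-\lambda}g(x)$ into $\operatorname{int}K_0$, and this constraint is inactive at $\lambda=\bar\lambda$. The vector $(\zeta,\nu)$ shows that $(\bar x,0)$ is stationary.

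By Proposition 2.1, we can replace the objective of (9) by a nearby $\hat f$ so as to obtain a Morse problem with a stationary value $c$ near $0$. Let $t$ be slightly above or slightly below $c$. The inequality $\hat f\le t$ reads $\lambda\le\Lambda_t(x)$, where $\Lambda_t$ is small in $\mathcal C^2$. Raising $\lambda$ to $\Lambda_t(x)$ retracts the lower level set of (9) onto a copy of the feasible set of
$$
P^t:=(f,\ h,\ e^{-\beta\Lambda_t}g)\in\mathcal U,
$$
where $\beta$ is now a fixed cutoff at $M(P)$.

The problem $P^t$ is qualified. Otherwise, some normal vector $(\zeta',\nu')$ with $\nu'\ne0$ would make the gradient of $\langle\zeta',h\rangle+\langle\nu',e^{-\lambda}g\rangle$ orthogonal to the graph of $\Lambda_t$. This gradient has a negative $\lambda$ component, so it would be a negative multiple of $\nabla\hat f$. Then $t$ would be a stationary value.

By (5), the two choices of $t$ give feasible sets whose Euler characteristics differ by one. This contradicts (8).

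*Step 3: strong stability.* We now know that $P$ has exactly $N$ stationary points. Let $B$ be a closed ball about one of them that contains no other. A small perturbation supported in $B$ is qualified and leaves the other $N-1$ unchanged. It therefore has exactly one stationary point in $B$, and Lemma 2.1(a) applies. □

We can now state the main result.

**Theorem 4.1** *Let $K$ be any nonempty closed convex set, and let $P$ have a compact feasible set. The following statements are equivalent.*

(a) *Robinson's CQ holds at every feasible point, every stationary point is strongly stable, and different stationary points have different values.*

(b) *The number of stationary values is finite and is the same for all problems near $P$.*

(c) *$P$ is homotopically stable.*

(d) *$P$ is homotopically stable, and $\psi$ can be chosen so that, for all but finitely many $t$, a homeomorphism of $X$ carries $M^t(P)$ onto $M^{\psi(t)}(\widetilde P)$.*

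*They are implied by*

(e) *$P$ is structurally stable.*

*If $K$ is $\mathcal C^2$-cone reducible at $G(x)$ for each stationary point $x$ that is not a local minimizer, then all five statements are equivalent.*

**Proof.** If $M(P)=\emptyset$, all the statements hold. Assume that $M(P)\ne\emptyset$.

Suppose (a). The stationary points form a compact discrete set, so there are finitely many. Closedness and strong stability give (b). Proposition 3.2 gives the homeomorphisms in (d). Lemma 2.3, applied to $P$ and to $\widetilde P$, gives the homotopy equivalences at the stationary levels. Under the reducibility assumption, all stationary points split, by Lemma 3.1 and Proposition 3.1. Proposition 3.2 then gives (e).

Clearly (d) and (e) each imply (c). It remains to derive (a) from (b) and from (c). Let $\mathcal U$ be a small open neighborhood of $P$.

Under (b), let $N$ be the common number of stationary values in $\mathcal U$. We claim that $N\ge1$. Let $\bar x$ be a global minimizer. If it is not stationary, the CQ fails there with some unit normal $\nu$. Subtract $\epsilon\langle\nabla f(\bar x),x-\bar x\rangle\nu$ from $G$ near $\bar x$. This makes $\bar x$ stationary, with multiplier $\nu/\epsilon$, and proves the claim.

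Under (c), let $N$ be the number of points $t$ at which the homotopy type of $M^t(\widetilde P)$ is not locally constant. This number is the same for all $\widetilde P\in\mathcal U$, and $N\ge1$ because $M(P)\neq\emptyset$.

In both cases two facts hold. Under (b) they are immediate, and under (c) they follow from Lemma 2.3 and (5).

- A qualified problem in $\mathcal U$ has at least $N$ stationary values.
- A Morse problem in $\mathcal U$ has exactly $N$ stationary points.

Morse problems exist in $\mathcal U$ by Lemma 2.2 and Proposition 2.1, so $N$ is finite. By Proposition 2.1 again, no qualified problem in $\mathcal U$ has more than $N$ stationary points. Every qualified problem in $\mathcal U$ thus has exactly $N$ stationary points, with $N$ different values. Lemma 4.1 now yields (a). □

**Theorem 4.2** *Suppose that $K$ is $\mathcal C^2$-cone reducible at every point, or that it is semialgebraic. Then the problems satisfying* (a)–(d) *are open and dense among the problems with compact feasible sets. In the reducible case these are exactly the structurally stable problems.*

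**Proof.** Openness is clear from (b).

We first show that $\Pi_K$ is $\mathcal C^1$ on an open set of full measure. For semialgebraic $K$ this follows from stratification. Let $K$ be reducible. Drusvyatskiy and Lewis [7] proved that, for a proper convex function $\varphi$ and almost every $w$, a minimizer $y$ of $\varphi-\langle w,\cdot\rangle$ satisfies $w\in\operatorname{ri}\partial\varphi(y)$. Take for $\varphi$ the indicator of $K$ plus $\frac12\|\cdot\|^2$. For almost every $w$, the point $y=\Pi_Kw$ and a reduction $(\Xi,Q)$ at $y$ then satisfy
$$
y+\Xi'(y)^*\eta=w,\qquad\Xi(y)=0,\qquad\text{with }\eta\in\operatorname{int}Q^\circ .
$$
The point $y$ maximizes $\langle w-y,\cdot\rangle$ on $\Xi^{-1}(0)\subseteq K$. Hence $\langle\eta,\Xi''(y)\rangle$ is positive semidefinite on $\ker\Xi'(y)$, and the two equations have a nonsingular Jacobian in $(y,\eta)$. For nearby $w$ their $\mathcal C^1$ solution keeps $\eta\in Q^\circ$, so it gives $\Pi_K$.

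By Lemma 2.2 we may start from a qualified $P$. Put
$$
\mathcal F(x,w):=\big(\nabla f(x)+G'(x)^*(w-\Pi_Kw),\ \Pi_Kw-G(x)\big).
$$
The solutions of $\mathcal F=(a,b)$ correspond to the stationary points and multipliers of $(f-\langle a,\cdot\rangle,\,G+b)$. The map $\mathcal F$ is locally Lipschitz. So, for almost every $(a,b)$, it is $\mathcal C^1$ with nonsingular Jacobian near every solution. Choose such a small pair and cut off the perturbation away from $M(P)$.

Each multiplier set is now convex and discrete, hence a single point. By the CQ, the multipliers of nearby problems at nearby stationary points are near it. The inverse function theorem then shows that every stationary point is strongly stable. Adding small multiples of cutoffs separates their values. □

**Example 4.1** Density fails for general $K$. Let $\varphi$ have a Lipschitz derivative on $[-1,1]$, with $\varphi''\in\{0,2\}$ almost everywhere. Suppose that each of these values is taken on a set of positive measure in every interval. Let
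$$
K:=\{y\in\mathbb R^2:|y_1|\le1,\ \varphi(y_1)\le y_2\le1+\max\varphi\}.
$$
Take $G=\mathrm{id}$ and $f(x)=x_2-\frac12x_1^2-ax_1$, where $a$ is chosen so that $\varphi'(s)-s-a$ changes sign in $(-1,1)$.

In the coordinates $y=\widetilde G(x)$, a nearby problem minimizes over $K$ a function $\hat f$ that is $\mathcal C^2$-close to $f$. Its stationary points on the open lower arc are the zeros of $\omega(s):=\frac{d}{ds}\hat f(s,\varphi(s))$, and $\omega$ has a zero. The derivative $\omega'$ takes both signs in every interval, so $\omega$ is injective on no interval. Arbitrarily small multiples of $y_1$, added to $\hat f$, therefore create two stationary points arbitrarily near that zero. Thus no problem near $P$ satisfies (a).

Finally, Sun's theorem turns Theorem 4.1 into a second order criterion for (NLSDP). Write the constraints in their original form $h(x)=0$, $g(x)\in\mathcal S^p_+$. Let $x$ be a constraint nondegenerate stationary point with multiplier $(\zeta,\Gamma)$. Put $L:=f+\langle\zeta,h\rangle+\langle\Gamma,g\rangle$, and let the columns of $U$ span $\ker g(x)$. With $\dagger$ denoting the Moore–Penrose inverse, define
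$$
\begin{aligned}
q(d)&:=\langle d,\nabla^2L(x)d\rangle-2\big\langle\Gamma,(g'(x)d)\,g(x)^\dagger\,(g'(x)d)\big\rangle,\\
T&:=\{d:h'(x)d=0,\ U^{\mathsf T}(g'(x)d)U=0\},\\
\mathcal A&:=\{d:h'(x)d=0,\ U^{\mathsf T}(g'(x)d)\Gamma=0\}\supseteq T .
\end{aligned}
$$
The strong second order sufficient condition of [20] says that $q$ is positive definite on $\mathcal A$.

**Corollary 4.1** *An* (NLSDP) *with compact feasible set is structurally stable if and only if it is qualified, its stationary points have distinct values, and each of them satisfies one of the following conditions.*

(i) *It is constraint nondegenerate, and the restrictions of $q$ to $T$ and to $\mathcal A$ are nonsingular with the same number of negative eigenvalues.*

(ii) *It is a local minimizer satisfying the uniform second order growth condition* [20, Definition 4.1].

**Proof.** By Theorem 4.1, it suffices to show that, under the CQ, strong stability is equivalent to "(i) or (ii)". Reduce $\mathcal S^p_+$ by the Schur complement. In Lemma 3.2, $D$ is then onto exactly when the point is constraint nondegenerate. In that case $\ker D=T$ and $H_\mu$ represents $q$.

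Under the CQ, a local minimizer is strongly stable if and only if uniform second order growth holds [2, Theorem 5.34]. Together with Lemma 3.2(b) and (c), this settles the degenerate case.

In the nondegenerate case we may assume, by Lemma 3.2(a), that $q$ is nonsingular on $T$. The point is then strongly stable if and only if the slice problem of Proposition 3.1 is. One direction was proved there. For the other, write a perturbation of (7) in its own chart and eliminate $\eta$ by the implicit function theorem. What remains is a $\mathcal C^2$-small perturbation of the slice problem.

By Lemma 3.2(c) and [20, Theorem 4.1], the slice problem is strongly stable exactly when $q$ is positive definite on $\mathcal A\cap\ker A$. Since $\mathcal A$ is the $q$-orthogonal sum of $T_-$ and $\mathcal A\cap\ker A$, this is condition (i). □

## 5. Conclusions

For a compact feasible set and any closed convex constraint set, the homotopy types of the lower level sets are stable exactly when Robinson's CQ holds everywhere and the stationary points are strongly stable with distinct values. For $\mathcal C^2$-cone reducible sets, including (NLSDP), the same conditions characterize structural stability and hold on an open dense set.

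One case remains open. If $K$ is not reducible at the image of a saddle point, we have obtained only a homotopy equivalence at the level of that point, and we do not know whether (a) implies (e). A model question is whether a function with a bi-Lipschitz gradient is always topologically equivalent to a quadratic form near its critical point.
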